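# Pairs of Paths Decide Factorisation for Continuous-Time Markov Chains and Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for interactions of three or more variables are used because pairwise independent variables can be jointly dependent. We prove that this cannot happen to the component processes of a stationary continuous-time Markov process, if it is an irreducible finite chain or a smooth elliptic diffusion. When the components have separate sources of noise, the process factorises exactly along the connected components of its graph of dependent pairs, whatever the order of the interactions in its dynamics. For diffusions with additive noise and nonlinear drift, the fourth moments of pairs already determine the factorisation. We give two quantitative versions, one with a sharp exponent and one free of the dimension. As a consequence, $\binom d2$ two-variable kernel tests on windows of fixed length give a consistent test of factorisation for $d$ such processes.

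## 1 INTRODUCTION

If $X$ and $Y$ are independent fair signs and $Z=XY$, then any two of the three variables are independent, although the three are not. Examples of this kind motivate the kernel Lancaster test (Sejdinovic et al., 2013), its extension to time series (Rubenstein et al., 2016), and its extensions to more variables (Liu et al., 2023). The null hypothesis of these tests is that the variables can be split into two independent groups.

The tests are not consistent, since their interaction measures can vanish on distributions that do not factorise (Sejdinovic et al., 2013; Guella, 2026). Consistency can be restored by testing each of the $2^{d-1}-1$ splits of $d$ variables directly. Algorithms based on mutual information examine fewer splits (Ryabko, 2017; Hidaka and Oizumi, 2017), but they still measure dependence between large groups. As Ryabko (2017) points out, measurements on pairs cannot solve the general problem.

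In this paper we show that pairs do solve it for two standard classes of stochastic dynamics: finite continuous-time Markov chains and elliptic diffusions. Dependence may be absent from every pair at any one time, but it cannot be absent from every pair of paths. Our structural results assume no parametric form, sparsity or reversibility, and they have no exceptional parameter values. The components need not be Markov individually.

There are three precedents. Pierre (1971) showed that for infinitely divisible vectors with fourth moments, independence is a pairwise property that can be read from those moments. Ball and Yeo (1993) showed that the components of a chain without simultaneous jumps are mutually independent if each is itself Markov. Closest to our work, Gaitonde et al. (2025a,b), building on Bresler et al. (2018), learn graphical models from statistics of two sites along a trajectory. They treat higher-order random fields under Glauber dynamics when all attempted updates are observed, and Ising models under reversible single-site dynamics when only the flips are observed. We borrow their device of running a short pattern twice, so that a quantity depending on the other sites appears squared.

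Our proofs are algebraic. Independence of two paths forces certain commutators built from the generator to have mean zero, and positivity then forces the commutators themselves to vanish. Stationarity turns the resulting commutation relations into independence. For diffusions the commutator calculation resembles Feynman's derivation of the Lorentz force (Dyson, 1990), and the quantities it produces are related to the reciprocal characteristics of Clark (1991).

**OUTLINE:** Section 2 defines the models and states the main results. Section 3 derives a test for sampled data. Section 4 gives examples showing that the results are sharp and that the assumptions are needed, and Section 5 discusses what remains open. The main theorems are proved in Section 6, and the other results in the Supplementary material.

## 2 FACTORISATION OF MARKOV PROCESSES

### 2.1 NOTATION AND MODELS

Let $S=(S^1,\dots,S^d)$ be a stationary continuous-time Markov process on $\Omega\subseteq E_1\times\dots\times E_d$, with generator $L$, semigroup $P_t$ and stationary law $\mu$. We assume that it is of one of two kinds.

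- A **chain**. The set $\Omega$ is finite and $S$ is irreducible. We write $\mathcal C$ for the set of all real functions on $\Omega$.
- A **diffusion**. Here $E_i=\mathbb R^{p_i}$, $\Omega=\prod_iE_i$, and
$$L=\tfrac12\sum_{k,l}a_{kl}\,\partial_k\partial_l+\sum_kb_k\,\partial_k ,$$
with $a$ symmetric and positive definite at every point. We write $\mathcal C$ for the smooth functions whose derivatives of every order, including order zero, grow at most polynomially. We assume that $a_{kl},b_k\in\mathcal C$, that the process does not explode, and that $\mu$ has all moments.

For a diffusion, $\mu$ and every $P_t(s,\cdot)$ with $t>0$ are equivalent to Lebesgue measure. In both cases the stationary law is unique.

Let $\mathcal C_i$ denote the functions in $\mathcal C$ of component $i$ alone. Independence refers to whole paths unless times are displayed. A *cut* is a partition of $\{1,\dots,d\}$ into nonempty sets $A$ and $B$, and $S$ *factorises* across it if $S^A=(S^i)_{i\in A}$ is independent of $S^B$. The *blocks* of $S$ are the sets in its finest partition into mutually independent groups.

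### 2.2 SEPARATE NOISES

**Definition 1.** A diffusion has *separate noises* if $a_{kl}=0$ whenever the coordinates $k$ and $l$ belong to different components. A chain has *separate noises* if no two components jump at once, and every jump of a component can be undone by a sequence of jumps of that component alone. We write $\ell$ for a bound on the number of jumps needed.

The drifts, volatilities and jump rates may depend on the whole state. Every reversible chain that updates one component at a time has separate noises, with $\ell=1$. So does every continuous-time Bayesian network with positive intensities (Nodelman et al., 2002).

### 2.3 MAIN RESULTS

**Theorem 1.** *Let $S$ be a chain or a diffusion. If $S^1,\dots,S^d$ are pairwise independent, then they are mutually independent.*

Theorem 1 makes no assumption of separate noises. With that assumption, every partial factorisation is also decided by pairs.

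**Theorem 2.** *Let $S$ be a chain or a diffusion with separate noises. Then $S$ factorises across a cut $(A,B)$ if and only if $S^i$ and $S^j$ are independent for all $i\in A$ and $j\in B$. Hence the blocks of $S$ are the connected components of the graph joining the dependent pairs.*

For Gaussian processes, independence is decided by second moments. With additive noise and a nonlinear drift, two more orders are enough.

**Theorem 3.** *Let $S$ be a diffusion with scalar components and constant $a$, not necessarily diagonal. Then $S$ factorises across $(A,B)$ if and only if*
$$\operatorname{Cov}\big(S^i_sS^i_t,\;S^j_uS^j_v\big)=0\tag{1}$$
*for all $i\in A$, $j\in B$ and all times $s,t,u,v$.*

The proofs rest on a description of what the law of a pair reveals about $L$. We regard functions as multiplication operators. For an operator $D$ we write
$$\dot D=[L,D]=LD-DL,\qquad \langle D\rangle=\mu(D1),$$
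and $D^{(r)}$ for the result of $r$ such derivatives. The map $D\mapsto\dot D$ obeys the Leibniz rule.

Fix a pair $i\ne j$. A *word* of degree $q$ is a formal product
$$Q=(f_0g_0)\,L\,(f_1g_1)\,L\cdots L\,(f_qg_q),\qquad f_r\in\mathcal C_i,\quad g_r\in\mathcal C_j,\tag{2}$$
and an *expression* is a linear combination of words. An expression defines an operator on $\mathcal C$.

It also defines an operator for the *decoupled system*. This consists of two independent copies of $S$, with generator $L_0=L\otimes I+I\otimes L$, where each $f_r$ acts on the first copy and each $g_r$ on the second. We write $\langle Q\rangle_0$ for the corresponding mean, and call $Q$ *null* if it is the zero operator in the decoupled system.

In that system, $f^{(m)}$ acts only on the first copy and $g^{(n)}$ only on the second. So the commutator of a polynomial in the $f^{(m)}$ with a polynomial in the $g^{(n)}$ is null. Any product with a null factor is also null.

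**Lemma 1.** *For the word (2), with $t_r=\Delta(e_1+\dots+e_r)$,*
$$\langle Q\rangle-\langle Q\rangle_0=\lim_{\Delta\to0}\Delta^{-q}\sum_{e\in\{0,1\}^q}(-1)^{q-|e|}\operatorname{Cov}\Big(\prod_{r=0}^qf_r(S^i_{t_r}),\ \prod_{r=0}^qg_r(S^j_{t_r})\Big).$$
*In particular, suppose that $(S^i_0,S^i_\Delta,\dots,S^i_{q\Delta})$ and $(S^j_0,S^j_\Delta,\dots,S^j_{q\Delta})$ are independent along a sequence $\Delta\to0$. Then $\langle Q\rangle=0$ for every null expression $Q$ of degree at most $q$.*

*Proof.* See Supplementary material A.1. ∎

*Idea of the proofs of Theorems 1–3.* Take a diffusion with scalar components and $a=I$, and let $x_i$ be the coordinate functions. Then $\dot x_i=\partial_i+b_i$, so
$$[\dot x_i,\dot x_j]=\partial_ib_j-\partial_jb_i .\tag{3}$$
The left side is a null expression for the pair $(i,j)$, while the right side is a function of the whole state. If the pair is independent, Lemma 1 shows that the square of this function has mean zero. It therefore vanishes at every value of the other components.

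Once (3) vanishes across a cut, $[\dot x_i,\ddot x_j]$ is also a function, and it vanishes for the same reason. These two identities and stationarity force the generator to split. Section 6 has the details.

Equation (3) also bears on causal discovery. If $b_j$ depends on $x_i$ and $b_i$ does not depend on $x_j$, then $S^i$ and $S^j$ are dependent. No other cause, observed or not, can mask the influence.

### 2.4 STRENGTH OF THE PAIRWISE DEPENDENCE

For disjoint sets $A$ and $B$, let $\delta(A,B)$ be the total variation distance between the law of $(S^A,S^B)$ on $[0,1]$ and the product of its two marginals.

**Theorem 4.** *Let $S$ be a chain on $\Omega=\prod_iE_i$ without simultaneous jumps, in which every change of one component has a rate in $[1/K,K]$. There is a constant $c=c(\Omega,K)>0$ such that, for every cut,*
$$\max_{i\in A,\,j\in B}\delta(\{i\},\{j\})\ \ge\ c\,\delta(A,B)^2 .$$
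*The exponent 2 cannot be lowered in general.*

*Proof.* See Supplementary material A.2 for the inequality and Section 4.1 for the exponent. ∎

For Langevin dynamics in a convex potential we obtain a constant that depends neither on $d$ nor on the order of the interactions. For scalar components, put
$$\kappa_{ij}=\big\langle[\dot x_i,\ddot x_j]^2\big\rangle .$$
By Lemma 1, this is a limit of linear combinations of the covariances (1) of the pair $(i,j)$.

**Theorem 5.** *Let $S$ be a diffusion with scalar components, $a=I$ and $b=-\nabla U$, where $\nabla^2U\succeq\lambda I$ for some $\lambda>0$. Then $\kappa_{ij}\ge0$, and for every cut and every $T\ge0$ the mutual information satisfies*
$$I\big(S^A_{[0,T]};S^B_{[0,T]}\big)\ \le\ \frac{1+\lambda T}{8\lambda^4}\sum_{i\in A,\,j\in B}\kappa_{ij}.$$

*Proof.* See Supplementary material A.3. ∎

## 3 THE PAIRWISE TEST

### 3.1 SAMPLED DATA

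Suppose that $S$ has separate noises and is observed at multiples of a fixed $\Delta>0$. Set $w=7$ for a diffusion and $w=7+3\ell$ for a chain. The *windows* of component $i$ are
$$W^i_r=\big(S^i_{r\Delta},S^i_{(r+1)\Delta},\dots,S^i_{(r+w-1)\Delta}\big).$$
Let $G_\Delta$ be the graph joining $i$ and $j$ when $W^i_0$ and $W^j_0$ are dependent. We call $\Delta$ *regular* if the connected components of $G_\Delta$ are the blocks of $S$.

**Theorem 6.** *Every sufficiently small $\Delta$ is regular. If $S$ is a chain or a reversible diffusion, then every bounded interval contains only finitely many $\Delta$ that are not regular.*

*Proof.* See Supplementary material A.4. ∎

### 3.2 TESTING PROCEDURE

We test

$\mathcal H_0$: $S$ factorises across some cut,

$\mathcal H_1$: $S$ factorises across no cut.

These hypotheses concern the process, whereas those of Rubenstein et al. (2016) concern its law at one time. If that law does not factorise then $\mathcal H_1$ holds, even when the Lancaster interaction is zero.

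For each pair we need a $p$-value $p_{ij}$, computed from $(W^i_r,W^j_r)_{r=1}^n$, with the usual two properties as $n\to\infty$:

- **(P1)** If $W^i_0$ and $W^j_0$ are independent, then $\limsup\mathbb P(p_{ij}\le u)\le u$ for $u\in(0,1)$.
- **(P2)** Otherwise, $p_{ij}\to0$ in probability.

The natural choice is the Hilbert-Schmidt Independence Criterion (HSIC) with bounded, Lipschitz, characteristic kernels, calibrated by the wild bootstrap. Chwialkowski et al. (2014, Section 4.2) establish its validity and consistency for stationary $\tau$-mixing sequences with $\sum_rr^2\sqrt{\tau(r)}<\infty$. Finite chains mix geometrically, so this condition always holds for them.

> **Algorithm 1.** Test $\mathcal H_0$ using pairs
>
> **Input:** the sampled process, window length $w$, level $\alpha$.
>
> 1. For each pair $i<j$, compute $p_{ij}$ from the windows of $i$ and $j$.
> 2. Form the graph $\hat G$ joining $i$ and $j$ when $p_{ij}\le\alpha/\binom d2$.
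> 3. Reject $\mathcal H_0$ if $\hat G$ is connected. Report its connected components as the estimated blocks.

### 3.3 TYPE I ERROR AND CONSISTENCY

**Theorem 7.** *Assume (P1) and (P2). For every $\Delta$, Algorithm 1 has asymptotic Type I error at most $\alpha$. If $\Delta$ is regular, then under $\mathcal H_1$ it rejects with probability tending to 1, and under either hypothesis it reports the true blocks with asymptotic probability at least $1-\alpha$.*

*Proof.* By (P1) and a union bound, the asymptotic probability that $\hat G$ has an edge between different blocks is at most $\alpha$. Under $\mathcal H_0$, rejection requires such an edge. By (P2), $\hat G\supseteq G_\Delta$ with probability tending to 1. For regular $\Delta$, every block is then connected in $\hat G$. ∎

The bound on the Type I error does not use the Markov property.

## 4 EXAMPLES

### 4.1 A NOISY EXCLUSIVE OR

Let $X,Y,Z$ take values $\pm1$. Let $X$ and $Y$ flip at rate 1, and let $Z$ flip at rate $1-\varepsilon XYZ$, where $0<\varepsilon\le\frac12$. The stationary law is $\frac18(1+\frac\varepsilon3xyz)$. At any one time the variables are therefore pairwise independent, while $\delta(A,B)\ge\varepsilon/6$ for every cut.

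The paths $X$ and $Z$ are dependent. Indeed, $[\dot x,\dot z]$ flips both $x$ and $z$ and multiplies by $8\varepsilon y$, so $\langle[\dot x,\dot z]^2\rangle=64\varepsilon^2$.

The pairwise dependence is no larger than order $\varepsilon^2$. With $M=XYZ$, the likelihood ratio on $[0,1]$ against $\varepsilon=0$ is
$$\Big(1+\frac\varepsilon3M_0\Big)\exp\Big(\varepsilon\int_0^1M_t\,dt\Big)\prod_{t:\,Z\text{ jumps}}(1-\varepsilon M_{t-}).$$
The number of factors is Poisson, so the second derivative in $\varepsilon$ is bounded in $L^1$ for $|\varepsilon|\le\frac12$. The average of the laws for $\varepsilon$ and $-\varepsilon$ is thus within $O(\varepsilon^2)$ of the independent law. Negating any one component exchanges $\varepsilon$ and $-\varepsilon$, so each pair has the same law under both. Hence $\delta(\{i\},\{j\})=O(\varepsilon^2)$ for every pair, and the exponent in Theorem 4 is sharp.

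The same effect appears in the discrete-time benchmark of Rubenstein et al. (2016, Section 4.1). There $X$ and $Y$ are independent Gaussian autoregressions with coefficient $\frac12$, and
$$R_t:=Z_t-\tfrac12Z_{t-1}=\varepsilon|\theta_t|\operatorname{sign}(X_tY_t)+\zeta_t$$
with independent standard normal $\theta_t,\zeta_t$. In the stationary regime $\operatorname{sign}(X_0X_1)$ has mean $\frac13$, and
$$\operatorname{Cov}\big(R_0R_1,\operatorname{sign}(X_0X_1)\big)=\frac{16\varepsilon^2}{27\pi}.$$

### 4.2 MOMENTS OF ORDER THREE

Take the diffusion with $a=I$ and $b(x,y,z)=(-x,-y,-z+xy)$. Its law is unchanged when any two components are negated. Within any pair, each member can therefore be negated separately, and all mixed moments of order at most three vanish, as they would under independence. By (3), however, $Z$ is dependent on both $X$ and $Y$. So order four in Theorem 3 is the least possible.

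### 4.3 DISCRETE TIME, NON-STATIONARITY AND HIDDEN STATES

Theorem 1 fails in discrete time, as independent draws from $\{xyz=1\}$ show. It also fails without stationarity: start from the uniform law on that set and let the three signs flip independently.

It fails too if part of the state is unobserved. Let $X$ and $Y$ be independent symmetric continuous-time random walks on $\mathbb Z/3=\{-1,0,1\}$. At each ring of an independent Poisson clock, let $\xi$ and $\eta$ be their increments since the previous ring, and reset $Z$ to a random sign with mean $\xi\eta$. Together with the values of $(X,Y)$ at the last ring, this is a finite chain.

Given the clock and $X$, the successive $\eta$ are independent and symmetric, so the successive values of $Z$ are independent fair signs. Hence $Z$ is independent of $X$, and likewise of $Y$.

Now let $\xi^*,\eta^*$ be the increments over $[-1,0]$, and let $\xi$ be the increment of $X$ between the last two rings before time 0. Given the clock, the mean of $Z_0\xi^*\eta^*$ is the square of the mean of $\xi\xi^*$. This is positive when the two intervals nearly coincide. Since $\mathbb EZ_0=0$, the three processes are not mutually independent.

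### 4.4 SHARED NOISE AND JUMPS THAT CANNOT BE UNDONE

In both examples below, $Z$ is independent of $X$ and of $Y$, but not of $(X,Y)$. Theorem 2 therefore needs Definition 1.

First, let $X,Y,Z$ be Ornstein-Uhlenbeck processes, where $Z$ has its own noise and the noises of $X$ and $Y$ have instantaneous correlation $\frac12\sin Z_t$. Given $Z$, each of these two noises is a standard Brownian motion, but their covariation reveals $\sin Z_t$.

Second, let $Z$ be a sign flipping at rate 1. Let $(X,Y)$ move at rate 1 around the cycle
$$(0,0)\to(0,y)\to(x,y)\to(x,0)\to(0,0),$$
where $y$ is a fresh fair sign and $x$ is $y$ times the current value of $Z$. No two components jump at once. The signs shown by either component are independent of $Z$, but their product reveals it.

## 5 DISCUSSION AND FUTURE RESEARCH

For fully observed Markov dynamics with separate noises, statistics of three or more components are not needed to decide factorisation. They can still be more sensitive. In Section 4.1 the Lancaster interaction has size $\varepsilon$ and the pairwise dependence has size $\varepsilon^2$. Theorem 4 shows that, for the chains it covers, the gap is never of larger order than this.

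Theorem 7 is asymptotic, and we have not studied the finite-sample power of Algorithm 1 or the best choice of $\Delta$. The constant in Theorem 4 depends on the state space, and we have a dimension-free bound only in the setting of Theorem 5. We also leave open whether Theorem 1 holds for hypoelliptic diffusions, and for which nonlinear autoregressions it holds in discrete time.

## 6 PROOFS

In Theorems 2 and 3, factorisation clearly implies the pairwise condition, so we prove the converse. The statement about blocks follows by taking $A$ to be each connected component in turn.

### 6.1 THEOREM 2 FOR CHAINS

Operators are now $N\times N$ matrices, where $N=|\Omega|$. For $f\in\mathcal C_i$,
$$\dot f(s,s')=L(s,s')\big(f(s')-f(s)\big),$$
which is nonzero only on jumps of component $i$. As there are no simultaneous jumps,
$$[\dot f,h]=0\qquad\text{for }h\in\mathcal C_k,\ k\ne i.\tag{4}$$

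Let $(C_r)$ be the statement that $[f^{(m)},g^{(n)}]=0$ whenever $m+n=r$, $f\in\mathcal C_i$, $g\in\mathcal C_j$, $i\in A$ and $j\in B$. The statement $(C_0)$ is trivial and $(C_1)$ follows from (4). Steps 1 and 2 show that $(C_{r-1})$ implies $(C_r)$ for $r=2,3$.

**Step 1: the commutators do not move the other components.** Differentiating $(C_{r-1})$ gives
$$[f^{(m+1)},g^{(n)}]=-[f^{(m)},g^{(n+1)}],\qquad m+n=r-1.$$
So for given $f$ and $g$, all commutators of order $r$ agree up to sign with
$$D=[\dot f,g^{(r-1)}]=\pm[f^{(r-1)},\dot g].$$

Let $h\in\mathcal C_k$. If $k\in A\setminus\{i\}$, then $h$ commutes with $\dot f$ by (4), and with $g^{(r-1)}$ by $(C_{r-1})$. So it commutes with $D$. If $k\in B\setminus\{j\}$, the second form of $D$ gives the same conclusion. Hence $D(s,s')=0$ unless $s$ and $s'$ agree outside $\{i,j\}$.

**Step 2: the commutators vanish.** Write states as $(u,y)$, with $u\in E_i\times E_j$ and $y$ the other components. Suppose that $D\big((u,y_0),(v,y_0)\big)\ne0$.

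Each term of $D$ is a product of $\dot f$, $\dot g$ and at most one $L$. So there is a walk from $(u,y_0)$ to $(v,y_0)$ with one jump of $i$, one jump of $j$, and at most one further jump. The walk ends with the same $y_0$, so any further jump also belongs to $i$ or $j$. Undoing these jumps in reverse order gives a walk back with $m\le3\ell$ jumps, all of $i$ or $j$.

Let $v=u_0,u_1,\dots,u_m=u$ be the values of the pair along the walk back, and put
$$R=1_{u_0}L1_{u_1}L\cdots L1_{u_m},$$
where $1_u$ is the indicator that the pair equals $u$. Consecutive values differ, so $R$ has nonnegative entries and does not change $y$. The expression $1_uDRD1_v$ is null and has degree at most $6+3\ell$. By Lemma 1,
$$0=\langle1_uDRD1_v\rangle=\sum_y\mu(u,y)\,D\big((u,y),(v,y)\big)^2\,R\big((v,y),(u,y)\big).\tag{5}$$
All terms are nonnegative and the term $y=y_0$ is positive, a contradiction. Thus $(C_2)$ and $(C_3)$ hold.

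**Step 3: two commuting algebras.** Let $\mathcal A$ be the real algebra generated by all $f$ and $\dot f$ with $f\in\mathcal C_i$, $i\in A$. Define $\mathcal B$ similarly. They commute, by $(C_0)$–$(C_2)$.

The algebra they generate together contains every diagonal matrix. It therefore contains the matrix unit of every jump $s\to s'$, which is a multiple of $1_s\dot f1_{s'}$ for a suitable function $f$ of one component. By irreducibility it is the full matrix algebra.

A nonzero nilpotent ideal of $\mathcal A$ would generate a nonzero nilpotent ideal of the full matrix algebra, so $\mathcal A$ is semisimple. Its centre commutes with all matrices, so $\mathcal A$ is simple. By the double centraliser theorem, its commutant has dimension $N^2/\dim\mathcal A$, which is at most $\dim\mathcal B$. The commutant of $\mathcal A$ is therefore exactly $\mathcal B$.

By $(C_2)$ and $(C_3)$, each $\ddot g$ commutes with $\mathcal A$ and so lies in $\mathcal B$. By the Leibniz rule, $\mathcal B$ is closed under differentiation. The same holds for $\mathcal A$.

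**Step 4: means factorise.** Let $F\in\mathcal A$ and $G\in\mathcal B$. Since $L1=0$ and $\mu L=0$,
$$\langle FL^mG\rangle=\langle FG^{(m)}\rangle=\langle G^{(m)}F\rangle=\langle G(-L)^mF\rangle .\tag{6}$$

Zero is a simple eigenvalue of $L$, and the other eigenvalues have negative real part. Let $\chi(z)$ be $\det(zI-L)/z$, scaled so that $\chi(0)=1$. Then $L\chi(L)=0$ and $\mu\chi(L)=\mu$, so $\chi(L)$ maps each function to its mean.

The polynomials $\chi(z)$ and $\chi(-z)$ have no common root. Choose polynomials $p_1,p_2$ of degree less than $N-1$ with
$$p_1(z)\chi(z)+p_2(z)\chi(-z)=1 .$$
(The case $N=1$ is trivial.) Insert this identity between $F$ and $G$, and apply (6) to the second term:
$$\begin{aligned}\langle FG\rangle&=\langle Fp_1(L)\chi(L)G\rangle+\langle Gp_2(-L)\chi(L)F\rangle\\&=\big(p_1(0)+p_2(0)\big)\langle F\rangle\langle G\rangle=\langle F\rangle\langle G\rangle .\end{aligned}\tag{7}$$

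**Step 5: independence.** Take times $t_0\le\dots\le t_m$, functions $F_r$ of the components in $A$, and functions $G_r$ of those in $B$. Write
$$D(t)=e^{tL}De^{-tL}=\sum_{k\ge0}\frac{t^k}{k!}D^{(k)}.$$
By Step 3, $F=F_0(t_0)\cdots F_m(t_m)$ lies in $\mathcal A$ and $G=G_0(t_0)\cdots G_m(t_m)$ lies in $\mathcal B$. The Markov property and (7) give
$$\mathbb E\prod_rF_r(S_{t_r})G_r(S_{t_r})=\Big\langle\prod_rF_r(t_r)G_r(t_r)\Big\rangle=\langle FG\rangle=\langle F\rangle\langle G\rangle .$$
The right side is $\mathbb E\prod_rF_r(S_{t_r})\cdot\mathbb E\prod_rG_r(S_{t_r})$, so $S^A$ and $S^B$ are independent. ∎

### 6.2 THEOREM 2 FOR DIFFUSIONS

We repeatedly use the following consequence of Lemma 1.

> (∗) If a null expression for an independent pair acts as multiplication by a function $c$, then $c\equiv0$.

Indeed, its square is null, so $\mu(c^2)=0$, and $c$ is continuous.

From now on $k,l,m,n$ index scalar coordinates, and $A$ and $B$ also denote the sets of coordinates on the two sides of the cut. We have
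$$\dot x_k=\sum_ma_{km}\partial_m+b_k,\qquad[\dot x_k,x_m]=a_{km}.\tag{8}$$

**Step 1: the diffusion matrix splits.** Let $k,m$ belong to a component $i$ on side $A$, and let $l$ belong to a component $j$ on side $B$. The null expression
$$\big[\dot x_l,[\dot x_k,x_m]\big]=\sum_na_{ln}\,\partial_na_{km}$$
is a function, so it vanishes. The sum runs over the coordinates of component $j$, on which $a$ is invertible. Hence $a_{km}$ does not depend on that component. By symmetry,
$$a=a^A(x_A)\oplus a^B(x_B).\tag{9}$$

**Step 2: the drift splits up to a gradient.** Put $\omega=a^{-1}b$, so that $\dot x_k=\sum_ma_{km}(\partial_m+\omega_m)$. For $k\in A$ and $l\in B$, (9) gives
$$[\dot x_k,\dot x_l]=\sum_{m\in A,\,n\in B}a_{km}a_{ln}(\partial_m\omega_n-\partial_n\omega_m).$$
By (∗) and the invertibility of $a^A$ and $a^B$,
$$\partial_m\omega_n=\partial_n\omega_m\qquad(m\in A,\ n\in B).\tag{10}$$

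It follows that $\partial_n(\partial_k\omega_m-\partial_m\omega_k)=0$ for $k,m\in A$ and $n\in B$. So for each $x_B$, the vector field $\omega_A(\cdot,x_B)-\omega_A(\cdot,0)$ is curl-free. Integrating it along rays from $x_A=0$ gives a smooth function $\varphi$ with
$$\partial_m\varphi(x)=\omega_m(x)-\omega_m(x_A,0)\qquad(m\in A).$$
Put $\theta=\omega-\nabla\varphi$. Then $\theta_A$ depends only on $x_A$ by construction, and $\theta_B$ depends only on $x_B$ by (10).

Let $M$ be the generator with diffusion matrix $a$ and drift $a\theta$. It is a sum $M_A+M_B$ of generators acting on $x_A$ and on $x_B$ separately. With $h=e^\varphi$ and $V=M(h)/h$, the product rule gives
$$L=h^{-1}(M_A+M_B-V)\,h .\tag{11}$$

**Step 3: the potential splits.** Conjugation by $h$ fixes multiplication operators. For $k\in A$ and $l\in B$, write $X_k=[M_A,x_k]$ and $X_l=[M_B,x_l]$. By (11),
$$h\dot x_kh^{-1}=X_k,\qquad h\ddot x_lh^{-1}=[M_B,X_l]+\sum_{n\in B}a_{ln}\,\partial_nV .$$
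The operator $X_k$ involves only $x_A$, so it commutes with $[M_B,X_l]$. Therefore
$$[\dot x_k,\ddot x_l]=\sum_{m\in A,\,n\in B}a_{km}a_{ln}\,\partial_m\partial_nV ,$$
which is a function. By (∗), the mixed derivatives of $V$ vanish, so $V=V_A(x_A)+V_B(x_B)$.

**Step 4: the function $h$ is a product.** Let $\xi^A$ and $\xi^B$ be independent diffusions with generators $M_A$ and $M_B$, killed if they explode. For measurable $f\ge0$ define
$$K^A_tf(x)=\mathbb E_{x_A}\Big[f(\xi^A_t,x_B)\exp\Big(-\int_0^tV_A(\xi^A_u)\,du\Big);\ \xi^A\text{ is alive at time }t\Big]\in[0,\infty],$$
and define $K^B_t$ similarly. These operators commute, by Tonelli's theorem.

Up to the exit time from a ball, Girsanov's theorem and Itô's formula show that the law of $S$ started from $x$ has density
$$\frac{h(\xi_t)}{h(x)}\exp\Big(-\int_0^tV(\xi_u)\,du\Big)$$
with respect to that of $\xi=(\xi^A,\xi^B)$. Let the radius tend to infinity. Since $S$ does not explode, monotone convergence gives
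$$P_tf=h^{-1}K^A_tK^B_t(hf)\qquad(f\ge0).\tag{12}$$
In particular, $K^A_1K^B_1h=h$.

Any measurable $r:\Omega\to[0,\infty]$ with $P_1r=r$ is constant. To see this, let $r_c=\min(r,c)$. Then $P_1r_c\le r_c$, and the two sides have equal $\mu$-integrals, so they agree almost everywhere. Hence $\mathbb E(r_c(S_1)-r_c(S_0))^2=0$. The law of $(S_0,S_1)$ is equivalent to Lebesgue measure and $c$ is arbitrary, so $r$ is almost everywhere constant. It is then constant everywhere, because $r=P_1r$.

By (12), this applies to $r=h^{-1}K^A_1h$ and to $r=h^{-1}K^B_1h$. Thus
$$K^A_1h=c_Ah,\qquad K^B_1h=c_Bh .$$
From $K^A_1K^B_1h=h$ we get $c_Ac_B=1$, with both constants positive and finite. The function $\tilde h(x)=h(x_A,0)\,h(0,x_B)$ therefore satisfies $K^A_1K^B_1\tilde h=\tilde h$. By (12), $\tilde h/h$ is invariant under $P_1$, so it is constant.

**Step 5: independence.** By Step 4, $\varphi$ is a function of $x_A$ plus a function of $x_B$. So the drift $b=a(\theta+\nabla\varphi)$ splits across the cut, as $a$ does. The semigroup is then a product $P^A_t\otimes P^B_t$. The product of the two marginals of $\mu$ is stationary for it, and so equals $\mu$. Hence $S^A$ and $S^B$ are independent. ∎

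### 6.3 THEOREM 3

Let $k\in A$ and $l\in B$. Consider the squares of the three null expressions
$$[\dot x_k,x_l],\qquad[\dot x_k,\dot x_l],\qquad[\dot x_k,\ddot x_l].$$
Every word in these squares contains $x_k$ exactly twice and $x_l$ exactly twice. All the covariances in Lemma 1 are therefore of the form (1), and the conclusion of (∗) holds for these three expressions.

By (8), the first gives $a_{kl}=0$. Since $a$ is constant, this is (9). Steps 2–5 of Section 6.2 use only (9) and the other two expressions. ∎

### 6.4 THEOREM 1

We show that pairwise independence implies separate noises. By Theorem 2, each component is then independent of all the others together, which gives mutual independence.

For a diffusion, (8) and (∗) give $a_{kl}=0$ for coordinates of different components, as required.

Now let $S$ be a chain. Suppose that some jump takes $(S^i,S^j)$ from $u$ to $v$ and changes both entries. Let $f$ and $g$ be the indicators of the two new values. Then $\langle1_u[\dot f,g]1_v\rangle$ is the total stationary rate of such jumps, which is positive. This contradicts Lemma 1, so there are no simultaneous jumps.

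Fix a non-constant component $i$, and write states as $(x,y)$ with $x\in E_i$. Take a closed walk that uses every possible jump of the chain. Let $\gamma=(x_0,x_1,\dots,x_m=x_0)$ list the values of component $i$ along it, with consecutive repetitions removed. Define
$$\rho(y)=\prod_{r=1}^mL\big((x_{r-1},y),(x_r,y)\big),$$
with $\rho(y)=0$ if one of these states is outside $\Omega$.

It suffices to show that $\rho(y)>0$ at every state $(x,y)\in\Omega$. Every jump of component $i$ is a step of $\gamma$, and the rest of $\gamma$ then undoes it.

*The function $\rho$ is positive somewhere.* Among the walks along which component $i$ runs exactly through $\gamma$, take one with the fewest jumps, say $n$. Suppose that it includes a jump of some $j\ne i$. Let $E$ be the event that $S^i$ runs exactly through $\gamma$ during $[0,t]$, and $E'$ the event that $S^j$ jumps during $[0,t]$. As $t\to0$,
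$$\mathbb P(E\cap E')\ge ct^n,\qquad\mathbb P(E)=O(t^n),\qquad\mathbb P(E')=O(t)$$
for some $c>0$. This contradicts independence. So the walk moves only component $i$, and $\rho>0$ at its value of $y$.

*The function $\rho$ is constant.* Consider a jump of component $j\ne i$ from $z$ to $z'$, made while component $i$ equals $x$. The value $x$ lies on $\gamma$. Rotating $\gamma$ does not change $\rho$, so we may assume $x_0=x$. Put
$$F=1_{x_0}L1_{x_1}L\cdots L1_{x_m},\qquad G=1_zL1_{z'} .$$
Since there are no simultaneous jumps, $F$ is multiplication by $1_x\,\rho(y)$. In the decoupled system $F$ and $G$ act on different copies, because each $L$ stands between the indicators of two different values. Thus $[F,[F,G]]$ is null, and
$$0=\big\langle[F,[F,G]]\big\rangle=\sum\mu(x,y)\,L\big((x,y),(x,y')\big)\big(\rho(y)-\rho(y')\big)^2 ,$$
where the sum is over the jumps of the type considered. So no jump of the chain changes $\rho$. By irreducibility $\rho$ is constant on $\Omega$, and hence positive. ∎

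## A SUPPLEMENTARY MATERIAL

### A.1 RECOVERING WORDS FROM SHORT WINDOWS

*Proof (Lemma 1).* The algebra $\mathcal C$ is closed under $L$ and is contained in $L^p(\mu)$ for every finite $p$. For $f\in\mathcal C$, Dynkin's formula
$$P_tf=f+\int_0^tP_uLf\,du$$
holds in each of these spaces. For diffusions this is because the local martingale in Itô's formula has integrable quadratic variation under the stationary law. Since $P_u$ is a contraction, iteration gives
$$P_\Delta f=\sum_{k\le n}\frac{\Delta^k}{k!}L^kf+O(\Delta^{n+1})\quad\text{in }L^p(\mu).\tag{13}$$

Call a family of functions $u_\Delta$ *expandable* if there are $v_0,v_1,\ldots\in\mathcal C$ with
$$u_\Delta=\sum_{k\le n}\Delta^kv_k+O(\Delta^{n+1})\quad\text{in }L^p(\mu)$$
for all $n$ and all finite $p$. By Hölder's inequality, multiplication by $\phi\in\mathcal C$ preserves this property and replaces $v_0$ by $\phi v_0$. By (13), the operator $L_\Delta=(P_\Delta-I)/\Delta$ preserves it and replaces $v_0$ by $Lv_0$.

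Hence $\langle Q\rangle$ is the limit of the same quantity with every $L$ replaced by $L_\Delta$. Expanding the $q$ factors $P_\Delta-I$ and using the Markov property gives
$$\langle Q\rangle=\lim_{\Delta\to0}\Delta^{-q}\sum_{e\in\{0,1\}^q}(-1)^{q-|e|}\,\mathbb E\prod_rf_r(S^i_{t_r})g_r(S^j_{t_r}).$$
The same formula holds in the decoupled system, where each expectation splits into two factors. Subtracting gives the first claim. The second follows because $\langle Q\rangle_0=0$ for null $Q$. ∎

### A.2 THE SQUARE LAW

*Proof (Theorem 4).* Let $\delta=\max_{i\in A,j\in B}\delta(\{i\},\{j\})$. The admissible generators form a compact set, on which $\mu$ is bounded below. All implied constants are uniform over this set.

**Step 1: every fixed null expression $Q$ for a pair across the cut has $\langle Q\rangle=O(\delta)$.** For the word (2), let $\Phi(t_1,\dots,t_q)$ be the difference between
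$$\big\langle(f_0g_0)P_{t_1}(f_1g_1)\cdots P_{t_q}(f_qg_q)\big\rangle$$
and its decoupled version. Then $\Phi=O(\delta)$ on $[0,1/q]^q$, and $\langle Q\rangle-\langle Q\rangle_0=\partial_1\cdots\partial_q\Phi(0)$. The case $q=0$ is immediate.

By the Cayley-Hamilton theorem for $L\oplus L_0$, the function $\Phi$ solves, in each variable, a monic linear differential equation of fixed order with bounded constant coefficients. Solutions $y$ of such equations satisfy
$$|y'(0)|\le C\sup_{[0,1/q]}|y| .$$
Indeed, the supremum is a positive continuous function on the compact set of coefficients and unit initial data. Applying this bound to each variable in turn, and summing over words, proves the claim.

**Step 2: for each fixed $r$, the commutators in $(C_r)$ are $O(\sqrt\delta)$ when $f$ and $g$ are indicators.** They vanish for $r\le1$. Assume the claim for $r-1$.

The identities in Step 1 of Section 6.1 then hold up to errors $O(\sqrt\delta)$. So it suffices to bound $D=[\dot f,g^{(r-1)}]$, and the entries of $D$ that change a component outside $\{i,j\}$ are $O(\sqrt\delta)$.

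Any $v\in E_i\times E_j$ can be joined to any $u$ by at most two jumps. The corresponding $R$, with $R=1_u$ if $u=v$, satisfies $R((v,y),(u,y))\ge K^{-2}$ for all $y$. Let $\|D\|$ be the largest absolute entry of $D$. The calculation (5) becomes
$$\sum_y\mu(u,y)\,D\big((u,y),(v,y)\big)^2R\big((v,y),(u,y)\big)=O(\delta)+O\big(\sqrt\delta\,\|D\|\big).$$
Thus $\|D\|^2=O(\delta+\sqrt\delta\,\|D\|)$, which gives $\|D\|=O(\sqrt\delta)$.

**Step 3: the chain is close to a product.** Fix a state $x$, and let $G=1_{x_B}$. Let $F$ be either $1_{x_A}$ or $1_{x_A}\dot f$, where $f$ is the indicator of a value $z\ne x_i$ of a component $i\in A$.

By Step 2 and the Leibniz rule, $[F,G^{(m)}]=O(\sqrt\delta)$ for $m\le2N$. The coefficients of $\chi$, $p_1$ and $p_2$ depend continuously on $L$, so they are bounded. Equations (6) and (7) therefore give
$$\langle FG\rangle=\langle F\rangle\langle G\rangle+O(\sqrt\delta).$$

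For the first choice of $F$, this says that $\mu(x)=\mu_A(x_A)\mu_B(x_B)+O(\sqrt\delta)$, where $\mu_A$ and $\mu_B$ are the marginals. For the second, $\langle FG\rangle$ is $\mu(x)$ times the rate at which component $i$ jumps to $z$ from the state $x$. That rate is thus within $O(\sqrt\delta)$ of $\langle F\rangle/\mu_A(x_A)$, which is positive and does not depend on $x_B$. The same holds with $A$ and $B$ exchanged.

So the initial law and the rates of $S$ are within $O(\sqrt\delta)$ of those of a pair of independent chains. The two can be coupled to agree on $[0,1]$ with probability $1-O(\sqrt\delta)$. A law within $\eta$ of some product law is within $3\eta$ of the product of its own marginals. Hence $\delta(A,B)=O(\sqrt\delta)$. ∎

### A.3 THE DIMENSION-FREE BOUND

*Proof (Theorem 5).* Let $H=\nabla^2U$. Since $b$ is a gradient, the first-order terms in $\ddot x_j=[L,\partial_j+b_j]$ cancel, leaving multiplication by the function $L(b_j)$. Therefore $[\dot x_i,\ddot x_j]$ is multiplication by
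$$D_{ij}=\partial_iL(b_j)=-L(H_{ij})+(H^2)_{ij},$$
and $\kappa_{ij}=\mu(D_{ij}^2)\ge0$.

Put $\eta=\sum_{i\in A,j\in B}\mu(H_{ij}^2)$. We have $-\mu(f\,L(f))=\frac12\mu(|\nabla f|^2)\ge0$ for $f\in\mathcal C$, and $(H^2)_{AB}=H_{AA}H_{AB}+H_{AB}H_{BB}$. Hence
$$\sum_{i\in A,\,j\in B}\mu(H_{ij}D_{ij})\ \ge\ \mu\Big(\operatorname{tr}H_{AB}^\top H_{AA}H_{AB}+\operatorname{tr}H_{AB}H_{BB}H_{AB}^\top\Big)\ \ge\ 2\lambda\eta .$$
The Cauchy-Schwarz inequality then gives
$$\eta\le\frac1{4\lambda^2}\sum_{i\in A,\,j\in B}\kappa_{ij}.\tag{14}$$

The law $\mu\propto e^{-2U}$ is $2\lambda$-strongly log-concave. So are its conditionals and its marginals (Brascamp and Lieb, 1976). Any such law $\nu$ satisfies the Poincaré and logarithmic Sobolev inequalities (Bakry and Émery, 1985):
$$\operatorname{Var}_\nu f\le\frac1{2\lambda}\nu(|\nabla f|^2),\qquad\operatorname{KL}(\nu'\,\|\,\nu)\le\frac1{4\lambda}\,\nu'\Big(\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2\Big).$$

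Write $\mu_A\propto e^{-2U_A}$, so that $\nabla U_A=\mathbb E[\nabla_AU\mid x_A]$. The Poincaré inequality for the conditional law given $x_A$ shows that
$$e_A:=\mu\big(|\nabla_AU-\nabla U_A|^2\big)\le\frac\eta{2\lambda},$$
and likewise $e_B\le\eta/(2\lambda)$. Apply the logarithmic Sobolev inequality with $\nu=\mu_A$ and $\nu'=\mu(\cdot\mid x_B)$, and average over $x_B$. This gives
$$\operatorname{KL}(\mu\,\|\,\mu_A\otimes\mu_B)\le\frac{e_A}\lambda .$$

Mutual information is at most the relative entropy to any product law. Take the product of the stationary Langevin diffusions with potentials $U_A$ and $U_B$. By Girsanov's theorem,
$$I\big(S^A_{[0,T]};S^B_{[0,T]}\big)\le\frac{e_A}\lambda+\frac T2(e_A+e_B)\le\frac{1+\lambda T}{2\lambda^2}\,\eta .$$
Combining this with (14) proves the theorem. ∎

### A.4 REGULAR SAMPLING INTERVALS

*Proof (Theorem 6).* The graph $G_\Delta$ never joins different blocks. So if $\Delta$ is not regular, some connected component of $G_\Delta$ is a proper subset of a block. This gives a cut that no edge of $G_\Delta$ crosses, and across which $S$ does not factorise.

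Suppose that this happens along a sequence $\Delta\to0$. Passing to a subsequence, we may assume that the cut is always the same. By Lemma 1, $\langle Q\rangle=0$ for every null expression of degree at most $w-1$ for a pair across the cut.

The proof of Theorem 2 uses independence only through such identities. The degrees are at most $6+3\ell$ in Section 6.1 and at most 6 in Section 6.2. So $S$ factorises across the cut, a contradiction. This proves the first claim.

For the second, fix a regular $\Delta_0$. For each edge $ij$ of $G_{\Delta_0}$, there are indicator functions $f_r,g_r$ such that
$$\Delta\mapsto\operatorname{Cov}\Big(\prod_{r<w}f_r(S^i_{r\Delta}),\ \prod_{r<w}g_r(S^j_{r\Delta})\Big)$$
is nonzero at $\Delta_0$. This function is real analytic on $(0,\infty)$, because $\Delta\mapsto P_\Delta$ is analytic as a family of operators on $L^2(\mu)$. For chains this is clear, and for reversible diffusions it follows from the spectral theorem.

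The zeros of these finitely many functions have no accumulation point in $(0,\infty)$. Away from them $G_\Delta\supseteq G_{\Delta_0}$, so $\Delta$ is regular. By the first claim, the values that are not regular cannot accumulate at 0 either. ∎
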